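# Widening an On-Ramp Can Destabilize a Fluid Merge with Stochastic Capacity and Spillback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a fluid merge in which upstream links with constant inflows feed a finite-buffer link. The capacity of that link switches between a nominal and a disrupted value according to a Markov chain. We ask whether adding capacity to one upstream link can make a stable merge unstable. Throughout, the total inflow exceeds the disrupted capacity, and the upstream capacities sum to less than the nominal one.

For any number of upstream links with fixed shares of the disrupted capacity, we give a necessary and sufficient condition for the queues to be bounded on average. We also find fixed shares that are throughput-optimal among all rules acting only during spillback. For two upstream links, the condition is explicit up to the root of one monotone scalar equation.

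The answer to our question is yes. Consider a prioritized mainline whose capacity exceeds the disrupted capacity. For every positive buffer size and all transition rates, there are inflows for which some widening of the on-ramp destabilizes the merge. We also determine the worst-case loss of mainline throughput.

*Keywords*: fluid queueing model, merge, spillback, stability region, capacity paradox.

## 1. Introduction

When an incident reduces the capacity of a road section, the storage space of that section shields the roads upstream for a while. At a merge, several streams share this protection. A stream that discharges quickly may use up space that another stream will soon need. In this article, we ask whether giving one approach more capacity can therefore destabilize the merge.

We use the model of Jin and Amin (*1*). For two links in series, they derived a necessary condition and a separate sufficient condition for stability. They also outlined an extension to a merge with a prioritized link, and noted that its stability depends on how the inflow is distributed.

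Two lines of work bear on this merge. The first uses Lyapunov functions to certify stability of related models: merges with Markovian capacities (*2*) or Markovian inflows (*3*), highways (*4*), and acyclic networks (*5*). With stochastic capacity and finite storage, these certificates generally give bounds on throughput. The second line computes exact production rates of finite-buffer systems (*6*, *7*), including priority merges (*8*), when the upstream stations never run out of material. Our question falls between the two. It requires the exact throughput of one approach when the queue on the other is sometimes empty.

Extra capacity is known to be harmful in some networks with route choice (*9*), adaptive routing (*10*), or re-entrant flows (*11*). The merge has none of these features.

Specifically, we consider $n$ upstream links and one downstream link with two capacity modes. We assume that the total inflow exceeds the disrupted capacity, and that the total upstream capacity is less than the nominal capacity. Under this assumption we obtain three stability results.

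First, Proposition 1 is an exact stability criterion for fixed capacity shares. It uses the dominant-system idea from random access networks (*12*, *13*). It also uses the ordering of parallel queues with a common input, as in (*14*).

Second, Proposition 2 identifies fixed shares that stabilize the merge whenever any rule acting only during spillback does. The shares depend on the margins between capacities and inflows. Jin, Kurzhanskiy, and Amin (*4*) used these margins to select strict priorities that optimize a sufficient condition. Our optimality statement concerns stability itself and covers dynamic rules.

Third, Proposition 3 evaluates the criterion for $n=2$. Under our assumption, this gives the exact stability region of the merge in (*1*). The proof uses an embedded GI/M/1 queue, a device familiar from other fluid models (*15*, *16*).

We then study the throughput of a prioritized mainline, with capacity above the disrupted capacity, as a function of the capacity of an on-ramp.

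- For every positive buffer size, some widenings of the ramp reduce the mainline throughput (Proposition 4).
- Under explicit load conditions, a given widening is harmful for large buffers and helpful for small ones (Proposition 4).
- In the worst case, widening removes almost all the benefit that the mainline draws from storage (Proposition 5).

To our knowledge, the explicit region, the optimal rule, and the paradox are new.

Section 2 defines the model, and Section 3 derives the stability conditions. Section 4 analyzes throughput. Section 5 discusses metering and larger merges, and Section 6 concludes.

## 2. System model

Upstream link $k\in\{1,\dots,n\}$ has inflow $r_k$, capacity $v_k$, and queue $q_k\in[0,\infty)$. The downstream link has queue $x\in[0,\theta]$, where $\theta>0$. Its capacity is $u_i$ in mode $i\in\{1,2\}$, with $u_1>u_2\ge0$. The mode jumps from 1 to 2 at rate $\lambda>0$, and from 2 to 1 at rate $\mu>0$. We write $|\cdot|$ for the sum of the entries of a vector, and put

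$$\pi_1=\frac{\mu}{\lambda+\mu},\qquad \pi_2=\frac{\lambda}{\lambda+\mu},\qquad \bar u=\pi_1u_1+\pi_2u_2,\qquad V=|v|.$$

**Assumption 1.** $0<r_k<v_k$ for all $k$, and $u_2<|r|<V<u_1$.

This is a strict version, for merges, of the standing assumption of (*1*). It is in force throughout.

Link $k$ *offers* the flow $v_k$ if $q_k>0$, and $r_k$ if $q_k=0$. The merge is in *spillback* when $(i,x)=(2,\theta)$.

Outside spillback, each link sends its offered flow. Then $\dot x$ is the total offered flow minus $u_i$, except that $\dot x=0$ at $(i,x)=(1,0)$. Thus $x$ falls in mode 1 and rises in mode 2.

During spillback, the links send a total of $u_2$, and none sends more than it offers. A spillback lasts until the mode changes. At all times, $\dot q_k$ is $r_k$ minus the flow sent by link $k$.

An *unmetered rule* is any way of dividing $u_2$ during spillback. It may depend on the whole history. A *share rule* gives link $k$ a constant flow $\alpha_k$, where $0\le\alpha_k\le r_k$ and $|\alpha|=u_2$.

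For $n=2$, *priority* to link $k$ is the share rule with $\alpha_k=\min\{r_k,u_2\}$. If $r_k\ge u_2$, this is strict priority. Otherwise it agrees with strict priority once the initial queue of link $k$ has cleared.

For a share rule, define

$$\gamma_k=r_k-\alpha_k,\qquad \delta_k=v_k-r_k,\qquad \rho_k=\frac{\gamma_k}{\delta_k},\qquad \beta_k=\frac1{1+\rho_k}.$$

The queue $q_k$ grows at rate $\gamma_k$ during spillback. Otherwise it drains at rate $\delta_k$ until it is empty. We call $\beta_k$ the *tolerance* of link $k$, since growth and drainage balance when spillback occupies a fraction $\beta_k$ of the time.

As in (*1*), the merge is *stable* if there is a constant $Z<\infty$ such that, for every initial state,

$$\limsup_{t\to\infty}\frac1t\int_0^t\mathsf E\big[x(s)+|q(s)|\big]\,ds\le Z.$$

## 3. Stability conditions for the merge

We first state the criterion, then optimize the rule, and finally compute the quantities in the criterion. We use Dynkin's formula (*17*), and the renewal-reward and central limit theorems for regenerative processes (*18*, Chapter VI). All cycle lengths below have exponential moments, so the moment hypotheses of these theorems hold.

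### 3.1 Necessary and sufficient condition: Successive saturation

Fix a share rule, and number the links so that $\rho_1\le\dots\le\rho_n$. Let $\Sigma_k$ be the system in which links $k+1,\dots,n$ are *saturated*. A saturated link $j$ sends $\alpha_j$ during spillback and $v_j$ at all other times. The state of $\Sigma_k$ is $(i,x,q_1,\dots,q_k)$, and $\Sigma_n$ is the merge itself.

Let $p_k$ be the long-run fraction of time that $\Sigma_k$ spends in spillback.

**Proposition 1.** *Under Assumption 1, the merge with share rule $\alpha$ is stable if and only if*

$$p_{k-1}<\beta_k,\qquad k=1,\dots,n.\tag{1}$$

*Here $p_0$ always exists. If the first $k$ inequalities hold, then $p_k$ exists and $p_k<\beta_k$.*

*If the first failure of (1) occurs at index $k$, then the merge is unstable under every unmetered rule that gives each link $j<k$ at least $\alpha_j$ during spillback.*

The intuition is that the queues empty in the order of their indices. While link $k$ has a queue, all later links have one too, so link $k$ experiences the spillback of $\Sigma_{k-1}$.

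The proof uses the following comparison.

**Lemma 1.** *Run $\Sigma_k$ and a second, primed system on the same mode path. The primed system is either another copy of $\Sigma_k$, or the merge under an unmetered rule that gives each link $j\le k$ at least $\alpha_j$. If $x'\le x$ and $q_j'\le q_j$ for all $j\le k$ at time 0, then this holds at all times. Moreover, the cumulative downstream discharges satisfy $U'(t)\le U(t)$.*

*Proof.* We treat the mode sojourns one at a time.

While neither system is in spillback, $q_j$ and $q_j'$ drain at the same rate until they vanish. Their order is preserved, so the primed system offers no more flow than $\Sigma_k$. Hence $x'\le x$ is preserved too. This covers every sojourn in mode 1. It also shows that, in mode 2, $\Sigma_k$ enters spillback no later than the primed system.

For the rest of that sojourn, $x=\theta$ and $\dot q_j=r_j-\alpha_j\ge\dot q_j'$. So the order persists.

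In mode 2, both systems discharge $u_2$. In mode 1, $\Sigma_k$ discharges $u_1$ unless $x=0$. If $x=0$, then $x'=0$, and each system discharges its offered flow. Thus $U'\le U$. ∎

*Proof of Proposition 1.* A *renewal* of $\Sigma_k$ is the start of a spillback with $q_1=\dots=q_k=0$. Call $\Sigma_k$ *regular* if, from every initial state, the time of the next renewal has a finite exponential moment.

Let $B(t)$ be the time spent in spillback up to $t$, and let $N(t)=t-B(t)$. In a regular system the cycles between renewals are i.i.d. Writing $B$ and $N$ for the totals over one cycle, we have $p_k=\mathsf EB/\mathsf E[B+N]$.

*Step 1: regularity.* A spillback starts at the latest when a sojourn in mode 2 has lasted $\theta/(|r|-u_2)$. The wait for this event has an exponential moment, uniformly in the initial state. In particular, $\Sigma_0$ is regular.

Suppose that $\Sigma_{k-1}$ is regular and $p_{k-1}<\beta_k$. Let $T$ be the first time at which $\Sigma_k$ is outside spillback with $q_1=\dots=q_k=0$. The next spillback after $T$ is a renewal, so it suffices to show that $T$ has an exponential moment.

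By Lemma 1, enlarging the initial queues can only increase $T$. We may therefore assume that the clearing times $y_j=q_j/\delta_j$ initially satisfy $y_1\le\dots\le y_k$. This order persists, since $y_j$ grows at rate $\rho_j$ during spillback and otherwise drains at unit rate. Hence $T$ is the first time outside spillback with $q_k=0$.

Up to time $T$, the other coordinates evolve as in $\Sigma_{k-1}$, and

$$0\le q_k(t)=q_k(0)+\gamma_kB(t)-\delta_kN(t).$$

Evaluate the right-hand side along $\Sigma_{k-1}$ at its renewal times $t_1,t_2,\dots$. This gives a delayed random walk with exponential moments. Its drift is negative because $p_{k-1}<\beta_k$.

If $T>t$, then either $t_m>t$ or the walk is nonnegative at step $m$. Take $m=\lfloor\epsilon t\rfloor$ with $\epsilon$ small. By Chernoff's bound, both events have probability exponentially small in $t$. Thus $\Sigma_k$ is regular.

Over a cycle of $\Sigma_k$, the queue $q_k$ returns to zero, so $\gamma_kB\le\delta_kN$. The inequality is strict if a short spillback is followed by a long sojourn in mode 1. This has positive probability, so $p_k<\beta_k$.

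*Step 2: sufficiency.* If (1) holds, then $\Sigma_n$ is regular. The integral of $x+|q|$ over a cycle of length $L$ is at most $\theta L+|r|L^2$, which has finite mean. The integral up to the first renewal also has finite mean. By the renewal-reward theorem, the time average of $\mathsf E[x+|q|]$ has a finite limit that does not depend on the initial state.

*Step 3: necessity.* Let $k$ be the first index at which (1) fails, and take any rule as in the statement. Start the merge (primed) and $\Sigma_{k-1}$ in spillback with empty upstream queues. Conservation of flow gives

$$x'+\sum_{j}q_j'=\theta+|r|t-U',$$

$$x+\sum_{j<k}q_j=\theta+\sum_{j<k}r_jt+\sum_{j\ge k}\big(v_jN(t)+\alpha_jB(t)\big)-U,$$

where $B$ and $N$ refer to $\Sigma_{k-1}$. Subtracting and using Lemma 1, we obtain

$$\sum_{j\ge k}q_j'(t)\ \ge\ X(t):=\sum_{j\ge k}\big(\gamma_jB(t)-\delta_jN(t)\big).$$

For $j\ge k$ we have $\beta_j\le\beta_k\le p_{k-1}$. So the increment of $X$ over a cycle has nonnegative mean. As at the end of Step 1, this increment is negative with positive probability.

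If the mean is positive, $X(t)$ grows linearly. If the mean is zero, $X(t)/\sqrt t$ has a nondegenerate normal limit. In both cases $\mathsf E|q'(t)|\ge\mathsf E[X(t)^+]\to\infty$. ∎

### 3.2 Optimal rule: Sharing by margins

Let $\rho^*$ be the smallest solution of $\sum_k(r_k-\rho\delta_k)^+=u_2$. It exists and is positive, since the left-hand side decreases continuously from $|r|$ to 0 as $\rho$ increases from 0. Define the *margin rule* by

$$\alpha_k^*=(r_k-\rho^*\delta_k)^+.$$

**Proposition 2.** *Under Assumption 1, if some unmetered rule stabilizes the merge, then the margin rule does.*

The rule cuts each flow in proportion to the spare capacity $\delta_k$ of its link, as far as nonnegativity permits. It needs no queue measurements.

*Proof.* Under the margin rule, $\rho_j=\min\{r_j/\delta_j,\rho^*\}$. Hence $\alpha_j^*=0$ whenever $\rho_j<\rho^*$.

Suppose that the margin rule is not stabilizing, and let $k$ be the first index at which (1) fails. If $k>1$, Proposition 1 gives $\beta_k\le p_{k-1}<\beta_{k-1}$, so $\rho_{k-1}<\rho_k\le\rho^*$. Thus $\alpha_j^*=0$ for all $j<k$. The last statement of Proposition 1 then applies to every unmetered rule. ∎

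### 3.3 Explicit condition: Spillback probabilities

For a constant flow $w\in(u_2,u_1)$, define

$$a_w=u_1-w,\qquad b_w=w-u_2,\qquad c_w=\frac{\lambda+\mu}{a_wb_w},\qquad z_w=c_w(\bar u-w),$$

$$f_1(x)=c_w\int_0^xe^{z_wy}\,dy,\qquad f_2(x)=f_1(x)+\frac{e^{z_wx}}{\pi_2b_w},\qquad p(w)=\frac1{b_wf_2(\theta)}.\tag{2}$$

Write $\gamma,\delta,\rho$ for $\gamma_1,\delta_1,\rho_1$. In $\Sigma_1$, the offered flow is $V$ when $q_1>0$ and $W:=V-\delta$ when $q_1=0$. Put

$$a=a_V,\quad b=b_V,\quad a'=a_W,\quad b'=b_W,\quad c=c_W,\quad z=z_W.$$

Unless stated otherwise, $f_1$ and $f_2$ refer to $w=W$. For $\nu>0$, define

$$h=\frac{\mu+\nu}{2b}-\frac{\lambda+\nu}{2a},\qquad \omega=\sqrt{h^2+\frac{\nu(\lambda+\mu+\nu)}{ab}},\qquad S=\frac{\sinh\omega\theta}{\omega},$$

$$C=\cosh\omega\theta-hS,\qquad D=(\lambda+\nu)C+\frac{\nu(\lambda+\mu+\nu)}bS,$$

$$G(\nu)=\frac{\lambda C}D,\qquad I(\nu)=\frac{e^{h\theta}}D,\qquad \chi(\nu)=\frac{\mu(1-G(\nu))}{\nu}.$$

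Finally, let

$$F(\nu)=\frac{f_1(\theta)-G(\nu)f_2(\theta)+c\,\delta\chi(\nu)/\mu+c\,aI(\nu)}{\nu-\delta z}.\tag{3}$$

The proof below shows that the singularity at $\nu=\delta z$ is removable.

**Proposition 3.** *Under Assumption 1, $p_0=p(V)$. Suppose that $p_0<\beta_1$. If $\rho=0$, then $p_1=p(W)$. If $\rho>0$, the equation $\chi(\nu)=\rho$ has a unique positive root $\nu$, and*

$$\frac1{p_1}=\frac1{p(W)}-\mu\delta F(\nu).\tag{4}$$

*In particular, a merge of two links is stable if and only if $p(V)<\beta_1$ and $p_1<\beta_2$.*

The first term in (4) treats link 1 as a constant flow. The second accounts for the backlog that link 1 releases after each spillback.

The formula for $p_0$ is classical (*6*, *7*). For $n=1$ it gives the throughput $v-(v-u_2)p(v)$, which is $0.725$ for the baseline parameters of (*1*). The new part is (4).

*Proof.* *Step 1: free periods.* Call the interval between two spillbacks a *free period*. It starts at $(i,x)=(1,\theta)$ and ends at $(2,\theta)$. Under an offered flow $w$, the generator of $(i,x)$ in a free period is

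$$\mathcal L_wg(1,x)=-a_wg_1'(x)\mathbf 1_{x>0}+\lambda\big(g_2(x)-g_1(x)\big),$$

$$\mathcal L_wg(2,x)=b_wg_2'(x)+\mu\big(g_1(x)-g_2(x)\big).$$

In this step, $f$ refers to a general $w$. From (2) and $(\lambda+\mu)(\bar u-w)=\mu a_w-\lambda b_w$, we get

$$e^{z_wx}=1+(\bar u-w)f_1,\qquad f_i'=z_wf_i+c_w,\qquad b_wf_2=\frac1{\pi_2}+\frac{\mu a_w}\lambda f_1.\tag{5}$$

Let $m_2(x)=\int_x^\theta f_2$ and $m_1=m_2+(1+a_wf_1)/\lambda$. Then

$$m_i'=-f_i,\qquad \mathcal L_wm=-1,\qquad 1+\mu m_1(\theta)=1/p(w).$$

Since $f_1(0)=0$, we also have $\mathcal L_{w+d}\,m=-1-df$ at every state. Consider a free period of length $L$ with offered flow $w+d(t)$. Dynkin's formula gives

$$\frac1{p(w)}=1+\mu\,\mathsf EL+\mu\,\mathsf E\int_0^Ld(t)f_{i(t)}(x(t))\,dt.\tag{6}$$

Spillbacks have mean length $1/\mu$. Taking $d=0$ proves $p_0=p(V)$, and also $p_1=p(W)$ when $\rho=0$.

*Step 2: transforms for $\Sigma_0$.* Let $\tau$ be the length of a free period of $\Sigma_0$. We claim that, along this period,

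$$G=\mathsf Ee^{-\nu\tau},\qquad I=\mathsf E\int_0^\tau e^{-\nu t}\mathbf 1_{x(t)=0}\,dt,\qquad F=\mathsf E\int_0^\tau e^{-\nu t}f_{i(t)}(x(t))\,dt.\tag{7}$$

Take (7) as the definition of $G,I,F$ for the moment. Let

$$A=\begin{bmatrix}-(\lambda+\nu)/a&\lambda/a\\-\mu/b&(\mu+\nu)/b\end{bmatrix}.$$

If $\phi'=A\phi$, then $(\mathcal L_V-\nu)\phi$ vanishes except at $(1,0)$. Dynkin's formula gives

$$G\phi_2(\theta)-\phi_1(\theta)=I\,\big[\lambda\phi_2(0)-(\lambda+\nu)\phi_1(0)\big].\tag{8}$$

The eigenvalues of $A$ are $h\pm\omega$, so $e^{A\theta}=e^{h\theta}(C\,\mathrm{Id}+SA)$. The solution $\psi$ with $\psi(0)=(\lambda,\lambda+\nu)^T$ therefore satisfies $\psi(\theta)=e^{h\theta}(\lambda C,D)^T$. Taking $\phi=\psi$ in (8) gives $G=\lambda C/D$.

Now take a solution $\phi$ independent of $\psi$. The bracket in (8) is the Wronskian $\psi_1\phi_2-\psi_2\phi_1$ at 0. The left-hand side is the Wronskian at $\theta$ divided by $\psi_2(\theta)$. The Wronskian is multiplied by $e^{2h\theta}$ between 0 and $\theta$, so $I=e^{h\theta}/D$.

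Differentiating $\mathcal L_Wm=-1$ shows that $\mathcal L_Wf=0$ away from $(1,0)$. At $(1,0)$ its value is $\lambda f_2(0)=a'c$. By (5) and $a'=a+\delta$,

$$\mathcal L_Vf=\delta(zf+c)+ac\,\mathbf 1_{(i,x)=(1,0)}.$$

Dynkin's formula now gives

$$Gf_2(\theta)-f_1(\theta)=(\delta z-\nu)F+c\delta(1-G)/\nu+caI,$$

which is (3). This proves the claim and shows that $F$ is continuous.

*Step 3: the backlog is exponential.* By (7),

$$\chi(\nu)=\mu\int_0^\infty e^{-\nu t}\Pr\{\tau>t\}\,dt.\tag{9}$$

So $\chi$ decreases strictly from $\mu\mathsf E\tau=1/p_0-1$ to 0. For $\rho>0$, a positive root exists exactly when $p_0<\beta_1$, and it is unique.

Let $Y$ be the clearing time $q_1/\delta$ at the end of a spillback in $\Sigma_1$. Start $\Sigma_0$ from $(1,\theta)$ at that moment, on the same mode path. Its free period $\tau$ is independent of $Y$, and the two systems agree up to time $\min\{Y,\tau\}$. Hence the clearing time at the end of the next spillback of $\Sigma_1$ is

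$$Y'=(Y-\tau)^++\rho H,$$

where $H$ is an independent exponential variable of rate $\mu$.

Suppose that $Y$ is exponential, with rate equal to the root $\nu$. Then $1-G(\nu)=\rho\nu/\mu$, and

$$\mathsf Ee^{-sY'}=\frac{\nu+(1-G(\nu))s}{\nu+s}\cdot\frac\mu{\mu+\rho s}=\frac\nu{\nu+s}.$$

So this law is stationary. By the ergodic theorem, $1/p_1=1+\mu\mathsf EL$, where $L$ is a free period under this law.

Apply (6) with $w=W$ and $d(t)=\delta\mathbf 1_{t<Y}$. Since $\Pr\{Y>t\}=e^{-\nu t}$, the expected integral in (6) equals $\delta F(\nu)$. This proves (4). ∎

## 4. Throughput analysis of the merge

We now consider a mainline M with priority and a ramp R. Fix the mainline capacity $v_M\in(u_2,u_1)$ and the ramp inflow $r_R>0$. Put

$$\sigma=v_M-u_2,\qquad \Delta=u_1-u_2.$$

For $r_R<v_R<u_1-v_M$, the *mainline throughput* $J(v_R)$ is the supremum of the inflows $r_M<v_M$ for which the merge is stable.

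Call $v_R$ *adequate* if $r_R<(1-p(V))v_R$. This means that the ramp can serve its demand even when the mainline is saturated. For adequate $v_R$,

$$J(v_R)=v_M-\sigma p_1,\tag{10}$$

where $p_1$ is computed with the ramp as link 1.

To see this, take $r_M>u_2$. Then $\alpha_R=0$, $\beta_R=1-r_R/v_R$, and $\beta_M=(v_M-r_M)/\sigma$. Adequacy says that $p_0<\beta_R$, and hence $p_1<\beta_R$. On the range $\beta_M\le\beta_R$, Proposition 1 shows that the merge is stable exactly when $\beta_M>p_1$. This gives (10). Since $\alpha_R=0$, no unmetered rule stabilizes an inflow $r_M\in[J(v_R),v_M)$.

In the notation of Section 3.3,

$$\gamma=r_R,\qquad \delta=v_R-r_R,\qquad W=v_M+r_R,\qquad b'=\sigma+\gamma.$$

Thus $W,a',b',c,z$ and $f$ do not depend on $v_R$.

### 4.1 Ramp capacity and buffer size

**Proposition 4.** *Fix $u_1,u_2,\lambda,\mu$, and $v_M\in(u_2,u_1)$. In each case below, the ramp capacities involved are adequate.*

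1. *Let $\theta>0$ and $0<r_R<\pi_1(u_1-v_M)$. Then $J(v_R)$ has a limit $J^*$ as $v_R\uparrow u_1-v_M$, and $J(v_R)>J^*$ for all $v_R$ sufficiently close to $u_1-v_M$. In particular, there are $v_R<v_R'$ with $J(v_R)>J(v_R')$.*
2. *Let $v_M+r_R<\bar u$, and fix any $r_R<v_R<v_R'<u_1-v_M$. Then $J(v_R)>J(v_R')$ for all sufficiently large $\theta$.*
3. *Fix any $r_R/\pi_1<v_R<v_R'<u_1-v_M$. Then $J(v_R)<J(v_R')$ for all sufficiently small $\theta>0$.*

The ramp has the same average flow at every adequate capacity, so only the timing of this flow changes. A wide ramp releases its backlog immediately after a disruption, which keeps the downstream buffer nearly full. The next disruption then blocks the mainline sooner. Priority cannot prevent this, because it acts only once the buffer is full.

*Proof of parts 1 and 2.* Part 1 concerns the limit $a\to0$, and part 2 the limit $\theta\to\infty$. In both, the minimum time $\theta/a$ needed to empty a full buffer in $\Sigma_0$ tends to infinity. Define

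$$Q=\Delta+a\rho,\qquad \ell=\frac{\lambda\rho b}{\mu Q},\qquad \nu^*=\frac{\mu(1-\ell)}\rho,\qquad \eta=\frac{a\rho}{\pi_1a'\Delta},\qquad K=\frac{\Delta\sigma}{b'Q}.$$

Since $a'b-ab'=\delta\Delta$, we have $b'Q-a'b\rho=\Delta\sigma$ and $a'b-\delta Q=a\sigma$. These identities can be rewritten as

$$1-\frac{\mu a'}{\lambda b'}\,\ell=K,\qquad \frac\ell{\pi_2b'}-\frac{c\gamma}\mu=K\eta.\tag{11}$$

In part 1, $\ell\to\lambda r_R/(\mu a')$, which is less than 1 by the assumption on $r_R$. In part 2, $\mu a'>\lambda b'$, so (11) gives $\ell<1$. In both cases $\nu^*$ has a finite positive limit. Let $\xi=\exp(-\nu^*\theta/(2a))$.

We first locate the root of $\chi(\nu)=\rho$. By (7), $I(\nu)\le e^{-\nu\theta/a}/\nu$. At $\nu=\nu^*$, the matrix $A$ has the eigenvector $(\ell,1)^T$ with eigenvalue $\zeta=(1+\rho)\nu^*/b>0$. Taking $\phi(x)=e^{\zeta x}(\ell,1)^T$ in (8) gives $G(\nu^*)=\ell+O(\xi)$. Hence $\chi(\nu^*)=\rho+O(\xi)$.

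A free period starts in mode 1, so $\Pr\{\tau>t\}\ge e^{-\lambda t}$. By (9), $\chi'(\nu)\le-\mu/(\lambda+\nu)^2$. There is therefore a positive root $\nu=\nu^*+O(\xi)$, which proves adequacy. At this root,

$$G=1-\rho\nu/\mu=\ell+O(\xi),\qquad I=O(\xi).$$

Next, substitute $(\nu,G,\chi,I)=(\nu^*,\ell,\rho,0)$ in (3). By (5) and (11), the numerator becomes $K(f_1(\theta)-\eta)$. For the denominator, add $\bar u-W$ times the second identity in (11) to the first:

$$\frac\rho\mu(\nu^*-\delta z)=K\big(1+\eta(\bar u-W)\big).$$

This stays bounded away from zero in both limits. Also, $f_i(\theta)=O(e^{z\theta})$ in both limits. Therefore

$$\mu\delta F(\nu)=\gamma\,\frac{f_1(\theta)-\eta}{1+\eta(\bar u-W)}+O(\xi e^{z\theta}).$$

Using (2), (4) and (5), we conclude that

$$\frac1{p_1}=\frac{e^{z\theta}}{\pi_2}+\sigma f_1(\theta)+e^{z\theta}\left(\frac{\gamma\eta}{1+\eta(\bar u-W)}+O(\xi)\right).\tag{12}$$

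The first two terms do not depend on $v_R$.

In part 1, $\eta/a$ has a positive limit, while $\xi=o(a)$. So the last term of (12) is eventually positive and tends to zero. By (10), $J$ approaches its limit strictly from above.

In part 2, $\eta$ is strictly decreasing in $v_R$ and does not depend on $\theta$. The fraction in the last term of (12) is strictly increasing in $\eta$. So, for large $\theta$, the wider ramp has the larger $p_1$ and the smaller $J$. ∎

*Proof of part 3.* Here $\rho<\mu/\lambda$. As $\theta\to0$, we have $C\to1$, $S/\theta\to1$ and $\chi(\nu)\to\mu/(\lambda+\nu)$, locally uniformly in $\nu>0$. Hence the root exists for small $\theta$, and $\lambda+\nu\to\mu/\rho$.

Let $T_i=\mathsf E\int_0^\tau e^{-\nu t}\mathbf 1_{i(t)=i}\,dt$. Then $T_1+T_2=(1-G)/\nu$. Dynkin's formula for the indicator of mode 1 gives $(\lambda+\nu)T_1-\mu T_2=1$. It follows that $T_2=\lambda S/(bD)$ and $T_1-I\to0$.

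Since $f_1(0)=0$ and $f_1=O(\theta)$, mode 1 contributes $o(\theta)$ to $F$ in (7). In mode 2, $f_2\to1/(\pi_2b')$ uniformly. Thus

$$\frac1{p_1}=\frac1{p(W)}-\frac{(\lambda+\mu)\gamma}{bb'}\,\theta+o(\theta).$$

In the two explicit terms, only $b$ depends on $v_R$, and $b$ is increasing in $v_R$. The claim follows from (10). ∎

As an example, take

$$u_1=1,\quad u_2=0,\quad \lambda=\mu=1,\quad \theta=5,\quad v_M=0.05,\quad r_M=0.044,\quad r_R=0.44.$$

With $v_R=0.5$, both tolerances equal $0.12$ and $p_0\approx0.102$, so the merge is stable. With $v_R=0.9$, the ramp is adequate, and Proposition 3 gives $\nu\approx0.139$ and $p_1\approx0.180$. Then $J\approx0.041<r_M$, so the merge is unstable.

### 4.2 Magnitude of the loss

The mainline can always send $u_2$, so we measure the part of its throughput above this level.

**Proposition 5.** *Fix $u_1,u_2,\lambda,\mu$. For every adequate ramp capacity,*

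$$\pi_1\le\frac{J(v_R)-u_2}{v_M-u_2}\le1.$$

*For every $\epsilon\in(0,\pi_2)$, there are $\theta,v_M,r_R$ and adequate capacities $v_R<v_R'$ such that*

$$\frac{J(v_R)-u_2}{v_M-u_2}>1-\epsilon,\qquad \frac{J(v_R')-u_2}{v_M-u_2}<\pi_1+\epsilon.$$

The upper value corresponds to a mainline that is never blocked. The lower value corresponds to a downstream link with no storage. One widening can thus move the mainline from almost one extreme to almost the other.

If $u_2=0$, the infimum of $J(v_R')/J(v_R)$ over all such instances is exactly $\pi_1$. So the loss factor has no bound independent of the transition rates. In the instances constructed below, the buffer is large and $v_M-u_2$ is small compared with the ramp flow.

*Proof.* By (10), the ratio equals $1-p_1$. Spillback occurs only in mode 2, so $0\le p_1\le\pi_2$.

For the construction, let $\theta\to\infty$ with

$$\sigma=\theta^{-2},\qquad r_R=\bar u-v_M,\qquad v_R=\frac{r_R}{1-\epsilon}.$$

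Then $W=\bar u$, $\beta_R=\epsilon$, and $V-\bar u=\epsilon v_R$. Moreover, $V$ converges to $u_2+\pi_1\Delta/(1-\epsilon)$, which lies in $(\bar u,u_1)$. So $z_V$ has a negative limit, and (2) gives

$$p(V)=\frac{V-\bar u}{V-u_2}\big(1+O(e^{z_V\theta})\big)=\frac{\epsilon v_R}{v_R+\theta^{-2}}\big(1+O(e^{z_V\theta})\big).$$

This is less than $\epsilon$ for large $\theta$. Thus $v_R$ is adequate, and Proposition 1 gives $p_1<\beta_R=\epsilon$.

For the wider ramp, note that $r_R=\pi_1(u_1-v_M)-\pi_2\sigma$, so part 1 of Proposition 4 applies. Here $z=0$ and $f_1(\theta)=c\theta$, where $c$ does not depend on $\theta$. By (12), for fixed $\theta$,

$$\frac1{p_1}\to\frac1{\pi_2}+\frac c\theta\qquad\text{as }v_R'\uparrow u_1-v_M.$$

Choose $\theta$ large, and then $v_R'$ close to $u_1-v_M$. This makes $p_1>\pi_2-\epsilon$. ∎

## 5. Further discussion

### 5.1 Metered system

A fixed-rate ramp meter has the same effect as reducing $v_R$. Propositions 4 and 5 therefore exhibit inflows that a fixed-rate meter stabilizes, although no unmetered rule does.

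Throughput gains from metering are usually attributed to avoiding a congestion-induced capacity drop or a blocked off-ramp (*19*). This model has neither. The meter helps by keeping storage available for the next disruption.

### 5.2 Merges of more than two links

For $n\ge3$, criterion (1) is still exact, but we have no general closed form for $p_2,\dots,p_{n-1}$. They do satisfy explicit bounds. For $k<n$, let $W_k=\sum_{j\le k}r_j+\sum_{j>k}v_j$. If the first $k$ inequalities in (1) hold, then

$$p(W_k)\ \le\ p_k\ \le\ p(W_k)\,\frac{W_k-u_2}{\sum_{j>k}(v_j-\alpha_j)}.\tag{13}$$

To prove this, sum (6) with $w=W_k$ over the free periods of one cycle of $\Sigma_k$. By Wald's identity, their mean number is $\mu\mathsf EB$. Dividing by this number gives

$$\frac1{p(W_k)}=\frac1{p_k}+\frac1{\mathsf EB}\,\mathsf E\int d(t)f_{i(t)}(x(t))\,dt,$$

where the integral runs over those free periods and $f$ refers to $W_k$.

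The excess flow $d\ge0$ integrates to the backlog created in the cycle, which is $B\sum_{j\le k}\gamma_j$. By (2), $0\le f\le f_2(\theta)$. Finally,

$$W_k-u_2-\sum_{j\le k}\gamma_j=\sum_{j>k}(v_j-\alpha_j).$$

These three facts give (13). The ratio of the two bounds does not depend on $\theta$, $\lambda$ or $\mu$.

## 6. Concluding remarks

For a two-mode fluid merge satisfying Assumption 1, we obtained an exact stability criterion and a throughput-optimal unmetered rule. For two upstream links, the stability region is explicit up to one scalar root. This region is not monotone in the upstream capacities: widening a ramp can destabilize a prioritized mainline at any positive buffer size, and in the worst case it cancels almost all the benefit of storage.

Our analysis does not cover merges with $V\ge u_1$, where the downstream link can remain full in the nominal mode. An explicit region for three or more upstream links is also left open.

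## References

1. L. Jin and S. Amin. Analyzing a tandem fluid queueing model with stochastic capacity and spillback. arXiv:1905.02100, 2019.
2. J. Zhou, L. Jin, and D. Sun. Resilient UAV traffic congestion control using fluid queuing models. arXiv:1904.12988, 2019.
3. L. Jin and Y. Wen. Behavior and management of stochastic multiple-origin-destination traffic flows sharing a common link. arXiv:1903.05510, 2019.
4. L. Jin, A. A. Kurzhanskiy, and S. Amin. Throughput-improving control of highways facing stochastic perturbations. arXiv:1809.07610, 2018.
5. Y. Tang and L. Jin. Analysis and control of dynamic flow networks subject to stochastic cyber-physical disruptions. arXiv:2004.00159, 2020.
6. J. Wijngaard. The effect of interstage buffer storage on the output of two unreliable production units in series, with different production rates. *AIIE Transactions* 11, 1979.
7. D. Mitra. Stochastic theory of a fluid model of producers and consumers coupled by a buffer. *Advances in Applied Probability* 20, 1988.
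8. S. Helber and N. Mehrtens. Exact analysis of a continuous material merge system with limited buffer capacity and three stations. In *Analysis and Modeling of Manufacturing Systems*, Springer, 2003.
9. C. F. Daganzo. Queue spillovers in transportation networks with a route choice. *Transportation Science* 32, 1998.
10. A. Y. Yazicioglu, M. Roozbehani, and M. A. Dahleh. Resilience of locally routed network flows: More capacity is not always better. arXiv:1608.04155, 2016.
11. J. G. Dai, J. J. Hasenbein, and J. H. Vande Vate. Stability of a three-station fluid network. *Queueing Systems* 33, 1999.
12. R. R. Rao and A. Ephremides. On the stability of interacting queues in a multiple-access system. *IEEE Transactions on Information Theory* 34, 1988.
13. W. Szpankowski. Stability conditions for some distributed systems: Buffered random access systems. *Advances in Applied Probability* 26, 1994.
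14. O. Kella. Parallel and tandem fluid networks with dependent Lévy inputs. *Annals of Applied Probability* 3, 1993.
15. O. Kella and W. Whitt. A storage model with a two-state random environment. *Operations Research* 40, 1992.
16. D. P. Kroese and W. R. W. Scheinhardt. Joint distributions for interacting fluid queues. *Queueing Systems* 37, 2001.
17. M. H. A. Davis. Piecewise-deterministic Markov processes: A general class of non-diffusion stochastic models. *Journal of the Royal Statistical Society B* 46, 1984.
18. S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.
19. M. Papageorgiou and A. Kotsialos. Freeway ramp metering: An overview. *IEEE Transactions on Intelligent Transportation Systems* 3, 2002.
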